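# A SHORT PROOF OF THE $L^1$ CONVERGENCE RATE FOR GOOD'S PENALIZED LIKELIHOOD DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of a theorem of Eggermont and LaRiccia: Good's first penalized likelihood estimator, without the unit mass constraint and with smoothing parameter of order $n^{-1/5}$, has $L^1$ error $\mathcal O(n^{-2/5})$ almost surely. As in their theorem, the density has an integrable second derivative, finite Fisher information and a moment of order greater than 1. Two substitutions in the Euler equation reduce the problem to elementary bounds for a kernel estimator and its derivative.

*AMS subject classification.* 62G07.
*Key words and phrases.* Density estimation, penalized likelihood, Fisher information, kernel estimator.

**1. Introduction.** Our subject is the $L^1$ error of penalized likelihood density estimators. These estimators depend nonlinearly on the data, so the splitting into bias and variance, which is routine for kernel estimators, becomes laborious. The purpose of this note is to show that for the first penalty of Good (1971) it suffices to carry out this splitting for a kernel estimator.

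Consider an iid sample $X_1,\dots,X_n$ on the line, with distribution $F_o$, density $f_o$ and empirical distribution $F_n$. For $h>0$, the estimator $f_{nh}$ solves

$$
\begin{aligned}
&\text{minimize}\quad -\int\log f\,dF_n+\int f+\tfrac14h^2R(f)\\
&\text{subject to}\quad f\ge0,
\end{aligned}\tag{1.1}
$$

where the penalty is the Fisher information,

$$
R(f)=\int\frac{(f')^2}{f}=4\,\|(f^{1/2})'\|_2^2 .\tag{1.2}
$$

Integrals are over $\mathbb R$, derivatives are taken in the sense of distributions, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$. The factor $\frac14$ only fixes the scale of $h$.

The method goes back to Good (1971) and Good and Gaskins (1971). Existence, uniqueness and the exponential spline form of the solution are due to de Montricher, Tapia and Thompson (1975), and Klonias (1982) proved consistency with rates. Eggermont and LaRiccia (1999) obtained the rate $n^{-2/5}$ for the formulation (1.1); the estimator is also a topic of their monograph (2001). The 1999 proof, which is the one we compare with, has two parts. The first is a short identity showing that $f_{nh}$ lies below a kernel estimator $g$, at $L^1$ distance $\frac14h^2R(f_{nh})$. The second and much longer part bounds $R(f_{nh})$. It uses the population version of (1.1) and a bound on its solution, a pointwise lower comparison with another kernel estimator, and a variance theorem that controls a Sobolev norm by a Hellinger distance.

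In this note we keep their identity, which we derive again, and replace the whole second part. The observation is that the inequality $f_{nh}\le g$ can be put back into the Euler equation, by taking $g/(f_{nh})^{1/2}$ as a test function. Completing a square then gives a deterministic error bound, and none of the auxiliary results just listed is needed. Both devices are classical in other settings: a quotient of this kind occurs in the identity of Picone (1910), and the square is the one behind the variational description of Fisher information in Huber (1964). The bounds for the kernel estimator follow Devroye and Györfi (1985) and Devroye (1991). We prove them too, quoting only McDiarmid's inequality.

As in de Montricher, Tapia and Thompson (1975), we work with $u=f^{1/2}$. Let $W^{1,2}$ be the space of continuous functions $v$ with $v,v'\in L^2(\mathbb R)$. Then $f_{nh}=u^2$, where $u$ solves

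$$
\begin{aligned}
&\text{minimize}\quad L(u)=-2\int\log u\,dF_n+\|u\|_2^2+h^2\|u'\|_2^2\\
&\text{subject to}\quad u\in W^{1,2},\ u\ge0 .
\end{aligned}\tag{1.3}
$$

**2. The main result.** The assumptions are those of Eggermont and LaRiccia (1999), namely

$$
\|f_o''\|_1<\infty,\qquad \|(f_o^{1/2})'\|_2<\infty,\tag{2.1}
$$

$$
\mathbb E[\,|X_1|^m\,]<\infty\quad\text{for some }m>1,\tag{2.2}
$$

and the statement to be proved is their Theorem 2.7.

**THEOREM 2.3.** *If* (2.1) *and* (2.2) *hold and* $h=h_n\asymp n^{-1/5}$, *then almost surely*

$$
\|f_{nh}-f_o\|_1=\mathcal O(n^{-2/5}).
$$

As in their proof, $h_n$ is a deterministic sequence. Random choices are covered in Section 7.

The theorem rests on a comparison with the kernel estimator

$$
g=S_\lambda*dF_n,\qquad S_\lambda(x)=(2\lambda)^{-1}e^{-|x|/\lambda},\qquad \lambda=h/\sqrt2 .\tag{2.4}
$$

**THEOREM 2.5.** *For all points* $X_1,\dots,X_n$, *all* $h>0$ *and every density* $f_o$ *with* $f_o^{1/2}\in W^{1,2}$,

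$$
\|f_{nh}-f_o\|_1\le 2\,\|g-f_o\|_1+2h\,\|g'-f_o'\|_1+h^2R(f_o).
$$

Section 3 collects the standard facts about (1.3), Section 4 proves Theorem 2.5, and Sections 5 and 6 bound its right-hand side.

**3. The Euler equation.** For every $a>0$, the kernel $S_a$ satisfies $a|S_a'|=S_a$ almost everywhere and has Fourier transform $(1+a^2\omega^2)^{-1}$. Hence, for $v$ in $L^1$ or $L^2$ and a finite signed measure $\mu$,

$$
v-a^2v''=\mu\quad\Longrightarrow\quad v=S_a*\mu,\qquad v'=S_a'*\mu .\tag{3.1}
$$

The following lemma is essentially that of de Montricher, Tapia and Thompson (1975).

**LEMMA 3.2.** *Problem* (1.3) *has a unique solution* $u$. *It is positive everywhere, and*

$$
\int(uv+h^2u'v')=\int\frac vu\,dF_n\qquad\text{for all }v\in W^{1,2},\tag{3.3}
$$

$$
u(x)=\frac1n\sum_{i=1}^n\frac{S_h(x-X_i)}{u(X_i)},\qquad h|u'|\le u\quad\text{a.e.}\tag{3.4}
$$

PROOF. Point evaluations are bounded on $W^{1,2}$. So $L$ is lower semicontinuous, coercive and strictly convex where finite, and it has a unique minimizer $u\ge0$. Necessarily $u(X_i)>0$ for all $i$. For $v\in W^{1,2}$ and small $|t|$, the function $u+tv$ is still positive at every $X_i$, so that $L(u+tv)=L(|u+tv|)\ge L(u)$. Differentiating at $t=0$ gives (3.3), that is, $u-h^2u''=dF_n/u$. Now (3.1) gives the formula for $u$, from which $u>0$ and $h|u'|\le u$ follow. □

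**4. Comparison with the kernel estimator.** In this section we prove Theorem 2.5. Write

$$
f=f_{nh}=u^2,\qquad \varphi=hu'/u,
$$

so that $|\varphi|\le1$ by (3.4). We make two substitutions in (3.3).

First take $v=u\psi$, with $\psi$ smooth and compactly supported. Since $h^2(u')^2=\varphi^2f$ and $h^2uu'=\lambda^2f'$, the result is

$$
f-\lambda^2f''=dF_n-\varphi^2f .
$$

By (3.1), $f=g-S_\lambda*(\varphi^2f)$, which is the identity of Eggermont and LaRiccia (1999). As $f$ and $g$ are continuous, it shows that $f\le g$ everywhere, and that

$$
\|f-g\|_1=\int\varphi^2f\le\int\varphi^2g .\tag{4.1}
$$

Next take $v=g/u$. This function belongs to $W^{1,2}$: it decays exponentially, by (2.4), (3.4) and $\lambda<h$, and it is locally Lipschitz with $|v'|\le(\lambda^{-1}+h^{-1})v$. We have $uv=g$ and $h^2u'v'=h\varphi g'-\varphi^2g$. So (3.3) and $f\le g$ give

$$
1+\int(h\varphi g'-\varphi^2g)=\int\frac gf\,dF_n\ge1 .\tag{4.2}
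$$

The integral on the left is therefore nonnegative. Adding twice this integral to the right-hand side of (4.1) yields

$$
\|f-g\|_1\le\int(2h\varphi g'-\varphi^2g).\tag{4.3}
$$

For fixed $\varphi$, the last integrand is linear in $g$. With $f_o=w^2$ in place of $g$, where $w=f_o^{1/2}$, it equals

$$
2h\varphi f_o'-\varphi^2f_o=4h^2(w')^2-(2hw'-\varphi w)^2,
$$

whose integral is at most $h^2R(f_o)$. Since $|\varphi|\le1$, it follows from (4.3) that

$$
\|f-g\|_1\le h^2R(f_o)+2h\,\|g'-f_o'\|_1+\|g-f_o\|_1 .
$$

The triangle inequality now gives Theorem 2.5. □

**5. Almost sure bounds for the kernel estimator.** The random parts of $g$ and $\lambda g'$ can be treated together, because their kernels have the same absolute value. We use the inequality of McDiarmid (1989): if $Z$ is a function of $n$ independent random variables, and changing any one of them changes $Z$ by at most $c$, then

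$$
\mathbb P[\,Z\ge\mathbb E[Z]+t\,]\le\exp\{-2t^2/(nc^2)\},\qquad t>0 .\tag{5.1}
$$

**LEMMA 5.2.** *Assume* (2.2). *Let* $\lambda\asymp n^{-1/5}$ *be deterministic, and let* $K=S_\lambda$ *or* $K=\lambda S_\lambda'$. *Then almost surely*

$$
Z_n=\|K*(dF_n-dF_o)\|_1=\mathcal O(n^{-2/5}).
$$

PROOF. Since $K^2\le(2\lambda)^{-1}S_\lambda$, the variance of $K*dF_n(x)$ is at most $(2n\lambda)^{-1}S_\lambda*f_o(x)$. Hence

$$
\mathbb E[Z_n]\le(2n\lambda)^{-1/2}\int(S_\lambda*f_o)^{1/2}.
$$

Here $S_\lambda*f_o$ is the density of $X_1+\lambda Y$, where $Y$ has density $S_1$ and is independent of $X_1$. For $\lambda\le1$, Cauchy–Schwarz gives

$$
\Big\{\int(S_\lambda*f_o)^{1/2}\Big\}^2\le\mathbb E\big[(1+|X_1|+|Y|)^m\big]\int(1+|x|)^{-m}\,dx ,
$$

which is finite and does not depend on $n$. So $\mathbb E[Z_n]=\mathcal O(n^{-2/5})$. Since $\|K\|_1=1$, inequality (5.1) applies with $c=2/n$, and

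$$
\mathbb P[\,Z_n\ge\mathbb E[Z_n]+n^{-2/5}\,]\le\exp(-n^{1/5}/2).
$$

These probabilities are summable, and the Borel–Cantelli lemma completes the proof. □

**6. The proof of the main theorem.** By (3.1) we have $f_o=S_\lambda*(f_o-\lambda^2f_o'')$. Thus

$$
g-f_o=S_\lambda*\nu,\qquad g'-f_o'=S_\lambda'*\nu,\qquad\text{where}\quad \nu=dF_n-dF_o+\lambda^2f_o''.
$$

Since $\|S_\lambda\|_1=\lambda\|S_\lambda'\|_1=1$ and $h=\sqrt2\,\lambda$, Theorem 2.5 gives

$$
\begin{aligned}
\|f_{nh}-f_o\|_1\le{}&2\,\|S_\lambda*(dF_n-dF_o)\|_1+2h\,\|S_\lambda'*(dF_n-dF_o)\|_1\\
&+h^2\big\{(1+\sqrt2)\,\|f_o''\|_1+R(f_o)\big\}.
\end{aligned}\tag{6.1}
$$

For $h\asymp n^{-1/5}$, the first two terms are almost surely $\mathcal O(n^{-2/5})$ by Lemma 5.2, and the last is $\mathcal O(n^{-2/5})$ by (2.1). Theorem 2.3 follows. □

**7. Some remarks.** The two observations below are not needed for the proof.

(a) *Random smoothing parameters.* Under (2.1) and (2.2), the conclusion of Theorem 2.3 holds uniformly over $an^{-1/5}\le h\le bn^{-1/5}$, for fixed $0<a<b$. So $h$ may be chosen from the data within this range. The reason is a known monotonicity property of the two-sided exponential kernel. For $0<\tau\le\lambda$ and $\theta=\tau^2/\lambda^2$, taking Fourier transforms shows that

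$$
S_\lambda=S_\tau*\{\theta\,\delta_0+(1-\theta)S_\lambda\},
$$

and the factor in braces is a probability measure. Hence the two random norms on the right of (6.1) are nonincreasing in $\lambda$, and it suffices to apply Lemma 5.2 at $\lambda=an^{-1/5}/\sqrt2$.

(b) *Finite Fisher information is necessary for the estimator* (1.1). By (4.1) and $f_{nh}\le g$,

$$
h^2\|u'\|_2^2=\int\varphi^2f_{nh}=1-\int f_{nh}\le\|f_{nh}-f_o\|_1
$$

for every density $f_o$. Suppose that $h\asymp n^{-1/5}$ and that $\|f_{nh}-f_o\|_1=\mathcal O(n^{-2/5})$ along some sample sequence. Then $u$ stays bounded in $W^{1,2}$, while $\|u-f_o^{1/2}\|_2^2\le\|f_{nh}-f_o\|_1\to0$. By weak compactness, $f_o^{1/2}\in W^{1,2}$.

## REFERENCES

DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

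DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 31–44. Kluwer, Dordrecht.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2001). *Maximum Penalized Likelihood Estimation. Volume I: Density Estimation*. Springer, New York.

GOOD, I. J. (1971). A nonparametric roughness penalty for probability densities. *Nature* **229** 29–30.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

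KLONIAS, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10** 811–824.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* (J. Siemons, ed.) 148–188. Cambridge Univ. Press.

PICONE, M. (1910). Sui valori eccezionali di un parametro da cui dipende un'equazione differenziale lineare ordinaria del second'ordine. *Ann. Scuola Norm. Sup. Pisa* **11** 1–141.
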